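# When does a loop of a counter system have a Presburger closed form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed form of a loop is a formula of Presburger arithmetic that describes the effect of $n$ iterations, with $n$ as a variable. We prove that a Presburger relation has a closed form if and only if all its powers are instances of one *template*, that is, one Presburger formula with integer parameters. Nothing is assumed about how the parameters depend on $n$. The acceleration theorems for finite monoid affine loops, difference bounds and octagons follow in a few lines each, as do closed forms for loops defined by network flows. The proof shows that powers in any Presburger-definable semigroup are ultimately periodic up to a linear drift. For a fixed semigroup, the prefix and the period are polynomial in the magnitude of the element. Consequently, for each fixed template, reachability and Past LTL model checking are in NP for flat counter systems whose cycles stay within that template, and First Order model checking is in PSPACE.

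## 1 Introduction

A counter system is a finite control graph whose edges test and modify a tuple of integer variables. Two variables suffice to make reachability undecidable [20]. Exact acceleration attacks this difficulty one loop at a time. It replaces a loop by a *closed form*, a Presburger formula relating a number $n$ to the counter values before and after $n$ iterations. In *flat* systems, where no two simple cycles share a state, closed forms reduce reachability to Presburger arithmetic [8,13]. With deterministic updates they do the same for branching time model checking [11]. One would therefore like to know which loops have closed forms.

Two main families are known. The first consists of guarded affine updates whose matrix has finitely many powers, a condition called the *finite monoid property* [3,13]. The second is nondeterministic. It consists of the difference bounds relations, accelerated by Comon and Jurski [8], and the more general octagonal relations, accelerated by Bozga, Gîrlea and Iosif [5]. The proofs for the two families have little in common. The first uses linear algebra, whereas the second analyses shortest paths in unfolded constraint graphs.

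Bozga, Iosif and Konečný [6] observed that in all these cases the powers of the relation are described by an ultimately periodic sequence of matrices, and derived a common algorithm. Periodicity is the hypothesis of their framework, and it has been established class by class. Complexity bounds have been obtained in the same way. Reachability is NP-complete for flat systems with translations [10] or with octagonal loops [7,17]. For flat affine systems with the finite monoid property, Iosif and Sangnier [16] placed reachability and Past LTL model checking in $\Sigma_2^P$, and First Order model checking in PSPACE.

In this work we find the condition that replaces the finite monoid property for an arbitrary Presburger loop. We say that a relation has the *finite template property* if one Presburger formula with integer parameters defines each of its powers, for suitable values of the parameters. This is obviously necessary for a closed form. We prove that it is sufficient. In particular, **every class of relations that fits one template and is closed under composition can be accelerated**. No analysis of long iterations is needed for the particular class.

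The proof rests on a periodicity theorem for semigroups definable in Presburger arithmetic, which contains the ultimate periodicity of powers of integer max-plus matrices [12] as a special case. Definable *groups* have been classified [1,21]. Loops are rarely invertible, however, and our argument does not use that classification.

The periodicity theorem is quantitative. For each fixed template, it yields NP and PSPACE upper bounds for the three problems studied in [16]. Fixing the template also fixes the number of counters, so these bounds do not replace those of [7,16], where the dimension is part of the input.

## 2 Counter Systems, Templates and their Decision Problems

We write $\|x\|$ for the maximum norm. A set, relation or partial function is *Presburger* if it is definable in $(\mathbb Z,+,\le,0,1)$. A word has *period* $P\ge1$ if any two of its letters at distance $P$ are equal. In particular, every word of length at most $P$ has period $P$. Positions in words are numbered from $0$.

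### 2.1 Relations and templates

For relations on $\mathbb Z^d$, the composition $R\circ R'$ applies $R$ and then $R'$. The $n$-th power of $R$ is $R^n$, and $R^0$ is the identity. A *closed form* of $R$ is a Presburger formula $\psi(n,x,x')$ such that $\psi(n,\cdot,\cdot)$ defines $R^n$ for every $n\ge0$.

A closed form defines the transitive closure, but asks for more. For instance, $1\le x<x'\le 2x$ has a Presburger transitive closure and no closed form. Our results concern closed forms.

**Definition 1.** A *template* is a Presburger formula $\varphi(x,x',p)$, where $x,x'$ range over $\mathbb Z^d$ and $p$ over $\mathbb Z^k$. Its *instances* are the relations $[p]=\{(x,x')\mid\varphi(x,x',p)\}$. A relation *fits* $\varphi$ if it is an instance of $\varphi$. The template is *closed* if the composition of any two instances is an instance. A relation $R$ has the *finite template property* if all the powers $R^n$, $n\ge1$, fit one template.

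The word is borrowed from template polyhedra [22], which are a special case. Given finitely many linear forms, all conjunctions of bounds on some of them fit one template: each form needs one parameter for its bound and one saying whether the bound is present. Whether a template is closed is expressed by a Presburger sentence, and is thus decidable.

*Example 1.* Let $R$ be $Cx\le c\wedge x'=Ax+b$. Each $R^n$ is a conjunction of bounds on the rows of $CBx$ and $\pm(x'-Bx)$, where $B$ ranges over the powers of $A$. Hence the finite monoid property implies the finite template property. In the absence of a guard the two are equivalent (Appendix B.1). ∎

*Example 2.* Consider $d$ buffers arranged in a ring. In one step, each buffer $j$ passes some number $t_j$ of its items to the next, where $l_j\le t_j\le\min(u_j,x_j)$ for given constants $l_j,u_j$. Thus $x'_j=x_j-t_j+t_{j-1}$. In general this relation is neither deterministic nor octagonal. It has the finite template property (Appendix B.2). ∎

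### 2.2 Decision problems

A *counter system* has finitely many control states, each labeled by a set of atomic propositions, and finitely many transition rules, each labeled by a Presburger relation on $\mathbb Z^d$. An *execution* follows rules while changing the counters according to their labels. A *run* is an infinite execution. The system is *flat* if each state lies on at most one simple cycle.

**Definition 2.** For a template $\varphi$, the class $\mathsf{FT}_\varphi$ consists of the flat counter systems in which:

1. each rule on a cycle is labeled by an instance $[p]$, with $p$ given in binary;
2. the composition of the labels along any nonempty path within a cycle, however often it winds around, fits $\varphi$;
3. the other rules are labeled by arbitrary existential Presburger formulae.

Condition 2 is automatic when $\varphi$ is closed.

Given a system and an initial configuration, the problem $\mathrm{Reach}$ asks whether some execution reaches a given state. The problems $\mathrm{MC}_{\mathsf{PLTL}}$ and $\mathrm{MC}_{\mathsf{FO}}$ ask whether the sequence of state labels of some run satisfies a given formula of Past LTL or of First Order Logic, respectively. We use the definitions of these logics in [16]. Table 1 summarizes the classical results.

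| Loops | Closed form | Flat reachability |
|---|---|---|
| Finite monoid affine | [3,13] | in $\Sigma_2^P$ for convex guards [16] |
| Difference bounds | [8] | NP-complete [7] |
| Octagonal | [5] | NP-complete [7] |

*Table 1. Known results.*

## 3 An Undecidability Result

No criterion for the existence of a closed form can be decidable for all Presburger relations. This is an easy consequence of Hooper's theorem [15].

**Lemma 1.** *It is undecidable whether a given Presburger relation has a closed form.*

Our criterion becomes decidable as soon as the template is specified (Theorem 2). Proofs are collected in the appendices.

## 4 Bounding the Prefix and the Period of a Sequence of Powers

Composition of instances induces a partial operation on the parameters of a template. We study such operations abstractly.

**Definition 3.** A *Presburger partial semigroup* is a partial Presburger operation $x\cdot y$ on $\mathbb Z^k$ with the following property: whenever $x\cdot y$, $y\cdot z$ and $(x\cdot y)\cdot z$ are defined, $x\cdot(y\cdot z)$ is defined and equals $(x\cdot y)\cdot z$. An element $s$ is *iterable* if all its powers $s^1=s$, $s^{n+1}=s^n\cdot s$ are defined.

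**Theorem 1.** *For every Presburger partial semigroup there is a constant $K$ such that, for every iterable $s$, there are positive integers $b,P\le(\|s\|+2)^K$ with*
$$s^{n+2P}-s^{n+P}=s^{n+P}-s^n\qquad\text{for all }n\ge b.$$

The equation $s^{m+n}=s^m\cdot s^n$ alone does not imply this. For example, the vectors $p_n=(n,2^{\lfloor\log_2n\rfloor})$ are not periodic in the above sense, although $p_{m+n}$ is a Presburger function of $p_m$ and $p_n$. The proof must use associativity at points that are not powers of $s$.

For the rest of the section, fix the operation and an iterable $s$. *Constants depend on the operation, but never on $s$.* Put $N=\|s\|+2$ and $f(x)=x\cdot s$. By induction on $n\ge1$,
$$f^n(x)=x\cdot s^n\quad\text{whenever }f^n(x)\text{ is defined.}\tag{1}$$

Presburger functions are piecewise affine [14]. Together with quantifier elimination, this provides:

- a modulus $M_0$;
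- finitely many *basic inequalities* $\ell(x)\le\ell'(y)$, where $\ell$ is linear, $\ell'$ is affine, and both have integer coefficients;
- finitely many rational affine maps $Lx+L'y+c$, called *pieces*.

The residues of $x,y$ modulo $M_0$ and the truth values of the basic inequalities determine whether $x\cdot y$ is defined and, if so, a piece that computes it. Thus $\|x\cdot y\|+1$ is at most a constant times $\max(\|x\|,\|y\|)+1$. Since $s^{m+n}=s^m\cdot s^n$ by (1), repeatedly halving the exponent gives
$$\|s^n\|\le(N+n)^{O(1)}.\tag{2}$$

The *color* $\chi(x)$ consists of the residue of $x$ modulo $M_0$ and the truth values of the inequalities $\ell(x)\le\ell'(s)$. The points of one color form the intersection of a residue class with a convex set. On them, $f$ is either undefined or given by one affine map. A *trajectory* of length $T$ is a sequence $x_0,\dots,x_T$ with $x_{t+1}=f(x_t)$. Its *itinerary* is the word $\chi(x_0)\cdots\chi(x_{T-1})$. A trajectory may start at any point of $\mathbb Z^k$.

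Let $\mathcal L$ consist of the identity and the matrices $L$ of the pieces. Let $\delta$ be a common denominator of their entries, and put $M=\delta M_0$. Let $\mathcal H$ be the set of forms $x\mapsto\ell(Lx)$, with $\ell$ taken from a basic inequality and $L\in\mathcal L$. Our first lemma says that $f^n$ has a description whose shape does not grow with $n$.

**Lemma 2.** *There is a constant $C$ such that, for every $n\ge0$, one can choose at most $C$ **tests of time $n$**, of the form $h(x)\le\tau$, and at most $C$ **maps of time $n$**, of the form $x\mapsto Lx+u$, with the properties below. Here $h\in\mathcal H$, $L\in\mathcal L$ and $|\tau|,\|u\|\le(N+n)^C$. Say that $x$ and $y$ **agree at time $n$** if $x\equiv y\pmod M$ and they satisfy the same tests of time $n$.*

1. *To each $x$ at which $f^n$ is defined is attached a map of time $n$ that sends $x$ to $f^n(x)$.*
2. *If $f^n(x)$ and $f^n(y)$ are defined and $x,y$ agree at time $n$, then $x,y$ have the same attached map, and $\chi(f^n(x))=\chi(f^n(y))$.*
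3. *If $f^n(x)$ is defined and $x,y$ agree at all times less than $n$, then $f^n(y)$ is defined and the two itineraries of length $n$ coincide.*

Next, a periodic itinerary forces the trajectory to move by translations. This is the counterpart of [16, Lemma 3]. It needs a different proof, since the linear parts of $f$ may generate an infinite monoid.

**Lemma 3.** *There is a constant $e$ with the following property. Suppose that the itinerary of $x_0,\dots,x_T$ has period $P$, and that $T\ge3Q$, where $Q=eP$. Then there are $w_0,\dots,w_{Q-1}\in M_0\mathbb Z^k$, of norm $(N+P)^{O(1)}$, such that*
$$x_{r+jQ}=x_{r+Q}+(j-1)w_r\qquad(0\le r<Q,\ \ j\ge1,\ \ r+jQ\le T).$$

It remains to understand itineraries. Call a word *$(B,H)$-simple* if it is a concatenation of at most $B$ words, each having a period at most $H$. Call it *$K$-simple* if it is $(K,N^K)$-simple.

A translation can leave a color only by crossing a hyperplane. If all the relevant hyperplanes are either near or very far, a period is broken early or not at all.

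**Lemma 4.** *For every $B$ there is a constant $\kappa$ with the following property. Let $H\ge N$, and let $x_0,\dots,x_T$ be a trajectory such that every $h\in\mathcal H$ satisfies $|h(x_0)|\le H$ or $|h(x_0)|>TH^\kappa$. If its itinerary has a $(B,H)$-simple prefix longer than $H^\kappa$, then the itinerary has a period at most $H$ from some position at most $H^\kappa$ onwards.*

The central step bounds the number of long periodic stretches. We pump all of them simultaneously by moving the starting point along a ray. Each stretch then forces a breakpoint in the description of one iterate $f^n$, and Lemma 2 allows only boundedly many breakpoints.

**Lemma 5.** *Let $r_0=C|\mathcal L|$. For every $B$ there is a constant $\kappa$ with the following property. Let $H\ge N$, and let an itinerary begin with $W_1\cdots W_B$, followed by at least one more letter. Suppose that each $W_i$ has a period at most $H$, but has none when extended by the next letter. Then at most $r_0$ of the words $W_i$ are longer than $H^\kappa$.*

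Because $r_0$ does not depend on $B$, simplicity can be checked on short factors.

**Lemma 6.** *For every $K_1$ there is a constant $K_2$ such that an itinerary is $K_2$-simple whenever all its factors of length at most $N^{K_2}$ are $K_1$-simple.*

Finally, we argue by induction on the number of forms of $\mathcal H$ that can be small at the same time. Over a short interval, the large forms matter only through their signs. The small ones take few values, so they cannot be small very often without creating a period.

**Lemma 7.** *There is a constant $K$ such that every itinerary is $K$-simple.*

Theorem 1 follows by applying Lemmas 7, 4 and 3 to the trajectory $s,s^2,s^3,\dots$

## 5 Closed Forms and the Complexities of Decision Problems for $\mathsf{FT}_\varphi$

### 5.1 The finite template property characterizes closed forms

Applied to the parameters of a template, Theorem 1 gives our main result.

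**Theorem 2.** *For a Presburger relation $R$ on $\mathbb Z^d$, the following are equivalent:*

1. *$R$ has a closed form;*
2. *$R$ fits a closed template;*
3. *$R$ has the finite template property.*

*When they hold, a closed form can be computed from a formula for $R$. Moreover, given $R$ and a template $\varphi$, it is decidable whether all the powers $R^n$, $n\ge1$, fit $\varphi$.*

We illustrate the criterion on three classes.

- *Octagonal relations* are conjunctions of constraints $\pm u\pm v\le c$, where $u,v$ are coordinates of $x$ or $x'$. They include difference bounds.
- *Flow relations* are given by a finite directed network with $d$ input nodes and $d$ output nodes, all distinct. Each arc has integer or infinite lower and upper bounds. The pair $(x,x')$ belongs to the relation if some integer flow within the bounds has supply $x_j$ at the $j$-th input, has demand $x'_j$ at the $j$-th output, and is conserved elsewhere. Example 2 is of this kind.
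- *Rounded difference bounds* modulo $m$ are conjunctions of constraints $u\le g(v)$, where $g:\mathbb Z\to\mathbb Z$ is nondecreasing and $g(z+m)=g(z)+m$. An example is $x_1'\le m\lfloor x_2/m\rfloor+c$. These relations need not be convex.

**Corollary 1.** *Octagonal relations, flow relations and rounded difference bounds have computable closed forms.*

The first case is the theorem of [5]. We know of no earlier statement of the other two. In each case the proof only checks that the class fits a template and is closed under composition (Appendix B.2).

### 5.2 Reachability and PLTL model checking are in NP, FO model checking is in PSPACE

A *path schema* is a sequence $\pi_1,\dots,\pi_m$ of consecutive rules and simple cycles, ending with a cycle. We use the following known facts, which concern only the control graph and its state labels.

**Lemma 8** ([9,10,19], see also [16]).

1. *Every run of a flat system follows a word $\pi_1^{n_1}\cdots\pi_{m-1}^{n_{m-1}}\pi_m^\omega$, for a path schema of polynomial size. Here $n_i\ge1$, with equality unless $\pi_i$ is a cycle. Finite executions have the same form without the last cycle.*
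2. *The truth of a formula on this word is unchanged when each $n_i$ is replaced by $\min(n_i,\theta)$. One can take $\theta=2t+5$ for a PLTL formula of temporal depth $t$, and $\theta=2^{q+2}+1$ for an FO formula of quantifier height $q$.*
3. *Given the schema, the truncated exponents and the formula, truth can be decided in polynomial time for PLTL and in polynomial space for FO.*

By Theorem 1, the prefix and the period of each cycle have polynomially many bits. Following the method used for octagons in [7], we guess them, verify the guess by repeated squaring, and reduce to existential Presburger arithmetic.

**Theorem 3.** *For every fixed template $\varphi$, the problems $\mathrm{Reach}(\mathsf{FT}_\varphi)$ and $\mathrm{MC}_{\mathsf{PLTL}}(\mathsf{FT}_\varphi)$ are in NP, and $\mathrm{MC}_{\mathsf{FO}}(\mathsf{FT}_\varphi)$ is in PSPACE. If the identity relation fits $\varphi$, the three problems are complete for these classes.*

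## References

1. Acosta López, J.P.: Groups definable in Presburger arithmetic. arXiv:1904.00321 (2019)
2. Bergsträßer, P., Ganardi, M., Lin, A.W., Zetzsche, G.: Ramsey quantifiers in linear arithmetics. In: POPL (2024). arXiv:2311.04031
3. Boigelot, B.: Symbolic Methods for Exploring Infinite State Spaces. PhD thesis, Univ. de Liège (1999)
4. Borosh, I., Treybig, L.B.: Bounds on positive integral solutions of linear Diophantine equations. Proc. AMS 55 (1976)
5. Bozga, M., Gîrlea, C., Iosif, R.: Iterating octagons. In: TACAS. LNCS 5505 (2009)
6. Bozga, M., Iosif, R., Konečný, F.: Fast acceleration of ultimately periodic relations. In: CAV. LNCS 6174 (2010)
7. Bozga, M., Iosif, R., Konečný, F.: The complexity of reachability problems for flat counter machines with periodic loops. arXiv:1307.5321
8. Comon, H., Jurski, Y.: Multiple counters automata, safety analysis and Presburger arithmetic. In: CAV (1998)
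9. Demri, S., Dhar, A.K., Sangnier, A.: On the complexity of verifying regular properties on flat counter systems. In: ICALP. LNCS 7966 (2013)
10. Demri, S., Dhar, A.K., Sangnier, A.: Taming past LTL and flat counter systems. Inf. Comput. 242 (2015)
11. Demri, S., Finkel, A., Goranko, V., van Drimmelen, G.: Model-checking CTL* over flat Presburger counter systems. J. Applied Non-Classical Logics 20(4) (2010)
12. De Schutter, B.: On the ultimate behavior of the sequence of consecutive powers of a matrix in the max-plus algebra. Linear Algebra Appl. 307 (2000)
13. Finkel, A., Leroux, J.: How to compose Presburger-accelerations: applications to broadcast protocols. In: FSTTCS (2002)
14. Finkel, A., Leroux, J.: Presburger functions are piecewise linear. Report LSV-08-08 (2008). See also arXiv:2607.05701, Theorem 4.2
15. Hooper, P.K.: The undecidability of the Turing machine immortality problem. J. Symbolic Logic 31 (1966)
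16. Iosif, R., Sangnier, A.: How hard is it to verify flat affine counter systems with the finite monoid property? arXiv:1605.05836 (2016)
17. Konečný, F.: PTIME computation of transitive closures of octagonal relations. arXiv:1402.2102
18. Kuhtz, L., Finkbeiner, B.: Weak Kripke structures and LTL. In: CONCUR. LNCS 6901 (2011)
19. Markey, N., Schnoebelen, P.: Model checking a path. In: CONCUR. LNCS 2761 (2003)
20. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
21. Onshuus, A., Vicaría, M.: Definable groups in models of Presburger arithmetic. Ann. Pure Appl. Logic 171 (2020)
22. Sankaranarayanan, S., Sipma, H.B., Manna, Z.: Scalable analysis of linear systems using mathematical programming. In: VMCAI (2005)
23. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
24. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

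## A Proofs of the Main Results

### A.1 Proof of Lemma 1

It is undecidable whether a Turing machine halts from every configuration, with arbitrary infinite tape contents [15]. By compactness, such a machine has a uniform bound on the lengths of its computations.

Encode the state and the two halves of an almost blank tape by three natural numbers, with the cells nearest the head as least significant digits. One step of the machine is then a Presburger relation. Let $R$ extend it by a fourth counter with update $z'=2z$.

If the machine always halts, then $R^n$ is empty for large $n$, so $R$ has a closed form. Otherwise every $R^n$ is nonempty, because $n$ steps read finitely many cells. Setting $z=1$ in a closed form and projecting would then define $\{(n,2^n)\mid n\ge1\}$, which is not Presburger. ∎

### A.2 Proof of Lemma 2

For $n=0$, take the identity map and the tests $\ell(x)\le\ell'(s)$. For $n\ge1$, take the maps $x\mapsto Lx+L's^n+c$ and the tests
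$$\ell(x)\le\ell'(s^n),\qquad \ell(Lx+L's^n+c)\le\ell'(s),$$
over all pieces and all basic inequalities. The size bounds follow from (2).

Attach to $x$ the piece that computes $x\cdot s^n$. Item 1 follows from (1). If $x,y$ agree at time $n$, the first group of tests gives them the same piece. Then $f^n(x)-f^n(y)=L(x-y)\in M_0\mathbb Z^k$, and the second group shows that the two images have the same color. This proves item 2. Item 3 follows by induction, since the color of a point determines whether $f$ is defined there. ∎

### A.3 Proof of Lemma 3

We prove the formula and the norm bound for $r=0$, assuming only $T\ge2Q$. The other cases follow by starting the trajectory at $x_r$. Then $w_r\in M_0\mathbb Z^k$, because $x_{r+Q}$ and $x_{r+2Q}$ have the same color.

Let $g:\mathbb Q^k\to\mathbb Q^k$ be the composition of the affine maps of the first $P$ colors. Thus $x_{mP}=g^m(x_0)$ when $mP\le T$. The eigenvalues of the linear part of $g$ lie in a number field of degree at most $k!$. Choose a constant $e_0>k$ divisible by the order of every root of unity of degree at most $k!$. The $e_0$-th powers of the nonzero eigenvalues then generate a torsion-free group $\Gamma$.

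For all $m\ge1$, put $z_m=g^{e_0m}(x_0)$. By the Jordan form, each coordinate of $z_m$ is a finite sum $\sum_{\gamma\in\Gamma}q_\gamma(m)\gamma^m$, with polynomials $q_\gamma$. Such expressions are unique, so these sequences form a ring isomorphic to the group ring $\mathbb C[X][\Gamma]$. As $\Gamma$ is torsion-free and abelian, this ring is an integral domain.

For $0\le n\le|\mathcal L|$, consider the sequence
$$\sigma_n(m)=\prod_{(L,u)}\ \sum_{i=1}^k\big(z_{m+n}-Lz_m-u\big)_i^2,$$
where the product ranges over the maps of time $ne_0P$. It is a polynomial of degree at most $2C$ in $z_m$. The vector of all monomials of degree at most $2C$ in $z_m$ evolves linearly with $m$. Hence $\sigma_n$ satisfies a linear recurrence of order $D=\binom{k+2C}{k}$.

Set $E=(D+|\mathcal L|)!$ and $e=e_0E$. For $1\le m\le D$, both $z_m$ and $z_{m+n}$ lie on the trajectory, so $\sigma_n(m)=0$ by Lemma 2. Therefore $\sigma_n$ vanishes identically, and so does one of its factors. This gives a map $(L_n,u_n)$ of time $ne_0P$ with
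$$z_{m+n}=L_nz_m+u_n\qquad\text{for all }m\ge1.$$

There are $n<n'\le|\mathcal L|$ with $L_n=L_{n'}$. Writing $q=n'-n$, we obtain $z_{m+q}-z_m=u_{n'}-u_n$ for all $m>n$. Since $q$ divides $E$ and $E>n$,
$$z_{(j+1)E}-z_{jE}=(E/q)(u_{n'}-u_n)\qquad\text{for all }j\ge1.$$
Take this vector as $w_0$. Its norm is $(N+P)^{O(1)}$ by Lemma 2. ∎

### A.4 Proof of Lemma 4

*Claim.* There is a constant $c$ with the following property. Let $H\ge N$ and $b,P\le H$. Suppose that $t$ is the first position at least $b+P$ with $\chi(x_t)\ne\chi(x_{t-P})$. Then either $t\le H^c$, or some $h\in\mathcal H$ satisfies
$$tH^{-c}\le|h(x_0)|\le tH^c.$$

Put $Q=eP$. We may assume $t-b\ge3Q$, and write $t=b+r+jQ$ with $0\le r<Q$. Apply Lemma 3 to $x_b,\dots,x_t$. With $y=x_{b+r+Q}$, it gives
$$x_{t-Q}=y+(j-2)w_r,\qquad x_t=y+(j-1)w_r.$$
These points are congruent modulo $M_0$ and have different colors. Some inequality $\ell(x)\le\ell'(s)$ therefore separates them, and $\ell(w_r)$ is a nonzero integer.

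By Lemma 2, $y=Lx_0+u$ with $L\in\mathcal L$ and $\|u\|\le H^{O(1)}$. Let $h(x)=\ell(Lx)$. For a constant $c_0$ we have
$$|h(x_0)+j\ell(w_r)|\le H^{c_0},\qquad 1\le|\ell(w_r)|\le H^{c_0}.$$
If $c$ is large and $t>H^c$, then $t\ge j\ge t/(2Q)\ge2H^{c_0}$. It follows that $t/(4Q)\le|h(x_0)|\le2tH^{c_0}$, which proves the claim.

Now put $H_i=H^{(c+1)^i}$ and $\kappa=(c+1)^B$. Write the given prefix as $W_1\cdots W_B$, each $W_i$ having a period at most $H$. Assuming that the conclusion of the lemma fails, we prove $|W_1\cdots W_i|\le H_i$ by induction on $i$.

Let $b=|W_1\cdots W_{i-1}|\le H_{i-1}$, and let $P\le H$ be a period of $W_i$. The itinerary does not have period $P$ from $b$ onwards. So there is a position $t$ as in the claim, and $|W_1\cdots W_i|\le t<T$. Apply the claim with $H_{i-1}$ in place of $H$. In the first case $t\le H_i$. In the second case $|h(x_0)|\le TH^\kappa$, so $|h(x_0)|\le H$ by hypothesis, and again $t\le H\cdot H_{i-1}^c\le H_i$.

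For $i=B$, this contradicts the length of the prefix. ∎

### A.5 Proof of Lemma 5

Choose a period at most $H$ for each $W_i$. Let $P\le H^B$ be their product, and put $Q=eP$. We will take $\kappa$ such that $H^\kappa\ge4Q$, so we may assume that some $W_i$ has length at least $4Q$.

Write each $W_i$ of length at least $4Q$ as $YV^n$, where $|V|=Q$, $Q\le|Y|<2Q$ and $n\ge2$. After deleting a prefix, the word $W_1\cdots W_B$ followed by its next letter takes the form
$$V_1^{n_1}U_1\cdots V_m^{n_m}U_m,\qquad m\le B,\quad 1\le|U_i|\le4BQ.$$
The words $U_i$ and $V_i$ begin with different letters, because the first letter of $U_i$ breaks the chosen period of the preceding word. By Lemma 3, the points of the trajectory at the boundaries of the copies of $V_i$ are $a_i+jw_i$, for $0\le j\le n_i$, with $\|w_i\|\le(N+P)^{O(1)}$.

**Step 1: a linear system.** Write $y\sim x$ if $x,y$ agree at all times up to $4BQ$. Let $F_i$ be the map of time $Q$ attached to $a_i$. Let $G_i$ be the map of time $|U_i|$ attached to $a_i+n_iw_i$. Consider the following conditions on unknowns $a_i'\in\mathbb Z^k$ and integers $n_i'\ge1$:
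$$
\begin{aligned}
&a_i'\sim a_i,\qquad a_i'+(n_i'-1)w_i\sim a_i+(n_i-1)w_i,\qquad F_i(a_i')=a_i'+w_i,\\
&a_i'+n_i'w_i\sim a_i+n_iw_i,\qquad\text{and, if } i<m,\quad G_i(a_i'+n_i'w_i)=a_{i+1}'.
\end{aligned}\tag{3}
$$
They are satisfied by $(a_i,n_i)_i$. We show that, for any solution, the point $a_1'$ has itinerary $V_1^{n_1'}U_1\cdots V_m^{n_m'}U_m$.

Fix $i$. For $0\le r\le Q$, let $g_r$ be the composition of the affine maps of the first $r$ letters of $V_i$, and let $A_r$ be its linear part. Comparing the first two copies of $V_i$ in the original trajectory shows that $A_rw_i\in M_0\mathbb Z^k$ for $r<Q$, and that $A_Qw_i=w_i$.

By Lemma 2, both $a_i'$ and $a_i'+(n_i'-1)w_i$ have itinerary $V_i$. For $0\le j<n_i'$ and $r<Q$, the point $g_r(a_i'+jw_i)$ lies on the segment between their images under $g_r$, and is congruent to these images modulo $M_0$. It therefore has their color. Thus $a_i'+jw_i$ also has itinerary $V_i$, and
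$$f^Q(a_i'+jw_i)=F_i(a_i')+jA_Qw_i=a_i'+(j+1)w_i.$$
(This use of convexity is as in [16, Lemma 4].) By the second line of (3) and Lemma 2, the trajectory continues with $U_i$, and reaches $a'_{i+1}$ if $i<m$.

**Step 2: simultaneous pumping.** The conditions (3) consist of congruences modulo $M$, linear equations, tests and negated tests. Clear denominators, and use integrality to make all inequalities non-strict. Without the congruences, and with the constraints $n_i'\ge1$, we obtain a rational polyhedron in at most $B(k+1)$ variables. Its integer data are bounded by a power of $H$ whose exponent depends only on $B$ and the operation.

By the decomposition theorem for polyhedra and Cramer's rule [23, Chapters 8 and 10], this polyhedron is the sum of its recession cone and a rational polytope whose coordinates obey a bound of the same kind. Decompose the solution $(a_i,n_i)_i$ accordingly, and let $(\xi_i,\mu_i)_i$ be its rational recession component. All $\mu_i$ are nonnegative. For a suitable $\kappa$, we have $\mu_i>0$ whenever $V_i^{n_i}$ comes from a word longer than $H^\kappa$. It suffices to bound the size of $I=\{i\mid\mu_i>0\}$.

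Scale the recession vector so that its entries lie in $\delta M\mathbb Z$. Adding a nonnegative integer multiple of it to the solution now preserves the congruences too. By Step 1, for every $\lambda\in\mathbb N$ the point $x(\lambda)=a_1+\lambda\xi_1$ has itinerary
$$V_1^{n_1+\lambda\mu_1}U_1\cdots V_m^{n_m+\lambda\mu_m}U_m.$$
In this word $U_i$ starts at position $t_i+\lambda\beta_i$, where $t_i$ is independent of $\lambda$ and $\beta_i=Q(\mu_1+\dots+\mu_i)$. The numbers $\beta_i$, for $i\in I$, are positive and distinct.

**Step 3: counting breakpoints.** Let $n$ tend to infinity with all the above data fixed. In this step only, $O(1)$ means bounded independently of $n$.

For $i\in I$, choose $\lambda$ and $0\le j<\beta_i$ such that $n+j=t_i+\lambda\beta_i$. Put
$$y=f^j(x(\lambda)),\qquad y'=f^j(x(\lambda+1)).$$
The color of $f^n(y)$ is the first letter of $U_i$. The color of $f^n(y')$ is found $\beta_i$ positions before $U_i$ in the itinerary of $x(\lambda+1)$. For large $n$, this position lies within the power of $V_i$, because $\mu_i>0$. As $Q$ divides $\beta_i$, it carries the first letter of $V_i$. The two colors differ, so $y,y'$ do not agree at time $n$.

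Each test is eventually constant along the ray $x(\lambda)$. For large $n$, the points $x(\lambda)$ and $x(\lambda+1)$ therefore agree at all times below $\beta_i$. By Lemma 2, they have a common attached map $(L,u)$ of time $j$, so
$$y=Lx(\lambda)+u,\qquad y'-y=L\xi_1\in M\mathbb Z^k.$$
Consequently, some test $h(x)\le\tau$ of time $n$ separates $y$ from $y'$. Then $h(L\xi_1)\ne0$, and
$$\tau=h(y)+O(1)=\frac{h(L\xi_1)}{\beta_i}\,n+O(1).$$

Assign to $i$ the pair formed by this test and $L$. The nonzero values $h(L\xi_1)$ range over a finite set, and the $\beta_i$ are distinct. For large $n$, the last equation therefore prevents two indices from receiving the same pair. Hence $|I|\le C|\mathcal L|$. ∎

### A.6 Proof of Lemma 6

Put $H=N^{K_1}$ and $B=(r_0+1)(K_1+1)$, and take $\kappa$ from Lemma 5. Choose $K_2\ge B$ such that $(K_1+1)H^\kappa\le N^{K_2}$ for all $N\ge2$.

Factor the itinerary greedily, each time removing the longest prefix that has a period at most $H$. If there are at most $B$ factors, we are done. Otherwise Lemma 5 applies to the first $B$ of them. Split these into $r_0+1$ groups of $K_1+1$ consecutive factors. In some group $W_1\cdots W_{K_1+1}$, every factor has length at most $H^\kappa$. By hypothesis, this group can also be written $Y_1\cdots Y_{K_1}$, each $Y_j$ having a period at most $H$.

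By induction, $|Y_1\cdots Y_j|\le|W_1\cdots W_j|$. Indeed, otherwise $Y_j$ would contain $W_j$ together with its next letter, contrary to the greedy choice. Taking $j=K_1$ gives a contradiction, as $W_{K_1+1}$ is nonempty. ∎

### A.7 Proof of Lemma 7

We prove the following statement by induction on $a$.

> There is a constant $K\ge1$ such that the itinerary of $x_0,\dots,x_T$ is $K$-simple whenever, for every $t<T$, fewer than $a$ forms $h\in\mathcal H$ satisfy $|h(x_t)|\le N^K$.

For $a=0$, the hypothesis forces $T=0$. The case $a=|\mathcal H|+1$ is the lemma.

Suppose that $K$ works for $a$. Put $H=N^K$ and $Z=M^k(2\delta H+3)^{|\mathcal H|}$. Choose the following constants in order, so that the stated inequalities hold for every $s$:

- $\kappa$ from Lemma 4, for $B=K+1$;
- $K_1\ge K+2$ with $(Z+1)H^\kappa\le N^{K_1}$;
- $K_2$ from Lemma 6, for $K_1$;
- $K^*\ge\max(K,K_2)$ such that $N^{K^*}\ge N^{K_2}H^\kappa$, and $N^{K^*}\ge|\tau|$ for the threshold $\tau$ of every test of time at most $N^{K_2}$.

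We show that $K^*$ works for $a+1$. Consider a trajectory in which, at every $t<T$, at most $a$ forms have absolute value at most $N^{K^*}$. Its subtrajectories have the same property. By Lemma 6, it suffices to assume $T\le N^{K_2}$ and prove that the itinerary is $K_1$-simple.

Call $t<T$ *marked* if at least $a$ forms satisfy $|h(x_t)|\le H$. There are then exactly $a$ such forms, and all the others satisfy $|h(x_t)|>N^{K^*}$. The *signature* of a marked time records $x_t$ modulo $M$ and, for each form, its value in the first case or its sign in the second. There are at most $Z$ signatures.

If two marked times $t<t'$ have the same signature, then $x_t$ and $x_{t'}$ agree at all times up to $T$. By Lemma 2, the itinerary then has period $t'-t$ from position $t$ onwards.

Let $t_1<\dots<t_m$ be the marked times. Cut the itinerary just before each of them, obtaining $Y_0Y_1\cdots Y_m$. By the induction hypothesis, $Y_0$ is $(K,H)$-simple, and every other $Y_i$ is $(K+1,H)$-simple. Let $j\le\min(m,Z)$ be maximal such that $Y_1,\dots,Y_j$ all have length at most $H^\kappa$. There are three cases.

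1. If $j=m$, at most $ZH^\kappa$ letters follow $Y_0$.
2. If $j<\min(m,Z)$, then $|Y_{j+1}|>H^\kappa$, and Lemma 4 applies to the trajectory starting at time $t_{j+1}$. The itinerary has a period at most $H$ from some position at most $t_1+(Z+1)H^\kappa$ onwards.
3. If $j=Z<m$, two of $t_1,\dots,t_{Z+1}$ have the same signature. The itinerary has a period at most $ZH^\kappa$ from some position at most $t_1+ZH^\kappa$ onwards.

In each case the itinerary consists of $Y_0$, a word of length at most $N^{K_1}$, and a word with a period at most $N^{K_1}$. It is therefore $K_1$-simple. ∎

### A.8 Proof of Theorem 1

Consider the infinite trajectory $x_t=s^{t+1}$. Let $B$ be the constant of Lemma 7. Choose $H=N^{O(1)}$ such that $H\ge N^B$ and $|h(s)|\le H$ for all $h\in\mathcal H$. Take $\kappa$ from Lemma 4.

Every finite prefix of the itinerary is $(B,H)$-simple. By Lemma 4, every prefix longer than $H^\kappa$ has a period $P_0\le H$ from some position $b_0\le H^\kappa$ onwards. There are finitely many such pairs $(b_0,P_0)$, so one of them works for the whole infinite itinerary. Lemma 3, applied from position $b_0$, gives the theorem with $P=eP_0$ and $b=b_0+P+1$. ∎

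### A.9 Proof of Theorem 2

If $\psi$ is a closed form of $R$, then $\psi(|p|,x,x')$ is a closed template that $R$ fits. Thus 1 implies 2. Clearly 2 implies 3.

Assume that all positive powers of $R$ fit $\varphi$. Order $\mathbb Z^k$ first by norm and then lexicographically. This is a Presburger well-order. Define $p\cdot q$ to be the least $r$ with $[r]=[p]\circ[q]$, if there is one. This operation is Presburger, and it satisfies Definition 3 because composition is associative.

Choose $s$ with $[s]=R$. Then $s$ is iterable and $[s^n]=R^n$. With $b,P$ from Theorem 1, a closed form of $R$ is
$$
\begin{aligned}
&(n=0\wedge x'=x)\ \vee\bigvee_{1\le a<b}\big(n=a\wedge\varphi(x,x',s^a)\big)\\
&\quad\vee\bigvee_{b\le a<b+P}\exists j\ge0\ \Big(n=a+jP\wedge\varphi\big(x,x',s^a+j(s^{a+P}-s^a)\big)\Big).
\end{aligned}
$$
Thus 3 implies 1.

A formula $\psi$ is a closed form of $R$ exactly when $\psi(0,\cdot,\cdot)$ is the identity and $\psi(n+1,\cdot,\cdot)=\psi(n,\cdot,\cdot)\circ R$ for all $n\ge0$. This is a Presburger sentence. A closed form can therefore be found by enumeration whenever one exists.

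Given $R$ and $\varphi$, run this enumeration in parallel with a search for a positive power of $R$ that does not fit $\varphi$. By the equivalence just proved, one of the searches terminates. If it is the second, answer no. If the first returns $\psi$, decide the sentence
$$\forall n\ge1\ \exists p\ \forall x,x'\ \big(\psi(n,x,x')\leftrightarrow\varphi(x,x',p)\big).\qquad∎$$

### A.10 Proof of Theorem 3

Since $\varphi$ is fixed, we may assume it quantifier-free. The operation of Section A.9 is a fixed piecewise affine function. It is computable in polynomial time, and each product increases the maximum bit length of the coordinates by at most a constant.

Guess a path schema. For each of its cycles, multiply the parameters of the rules to obtain a parameter $s$ for the relation $R$ of the cycle. By Definition 2, these products are defined and $s$ is iterable. By repeated squaring, $s^n$ can be computed in time polynomial in the bit lengths of $s$ and $n$.

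For $a\ge1$ and $P\ge0$, put $w=s^{a+P}-s^a$. Call $(a,P)$ *valid* if $s^{a+jP}=s^a+jw$ for all $j\ge0$. This always holds for $P=0$. For $P\ge1$, it is equivalent to
$$\forall j\ge0\quad(s^a+jw)\cdot s^P=s^a+(j+1)w.$$
After substituting the computed vectors, the condition on $j$ is a fixed Boolean combination of linear inequalities and of congruences with fixed moduli. The inequalities divide $\mathbb N$ into boundedly many intervals. It suffices to test one representative of each residue class in each interval, so validity is decidable in polynomial time. By Theorem 1, every $n\ge1$ equals $a+jP$ for some valid pair of polynomial bit length.

*Nonterminal cycles.* Guess and verify such a pair. Describe the iterations of the cycle by
$$\exists j\ge0\ \big(n=a+jP\wedge\varphi(x,x',s^a+jw)\big).$$

*The terminal cycle.* Guess and verify a valid pair in which $P\ge1$ divides $a$. Theorem 1 provides one of polynomial bit length. The relation $T=\bigcup_{j\ge0}R^{a+jP}$ is transitive and has an existential definition of polynomial size. There is an infinite $R$-path from $x$ exactly when there is an infinite $T$-path from $x$. By transitivity, this means that one of the following holds:

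- some $y$ satisfies $T(x,y)\wedge T(y,y)$;
- there are pairwise distinct $y_1,y_2,\dots$ with $T(x,y_i)\wedge T(y_i,y_j)$ for all $i<j$.

The second condition is a Ramsey quantifier applied to an existential Presburger formula with free variables $x$. By [2], an equivalent existential formula can be computed in polynomial time.

*The algorithm.* Conjoin these formulae with the labels of the individual rules and the initial valuation, using fresh variables for intermediate valuations. For reachability, omit the terminal cycle and require the path to end in the target state. For model checking, also guess the values $\min(n_i,\theta)$, check the specification using Lemma 8, and add the corresponding constraints on the $n_i$.

The result is an existential Presburger formula of polynomial size. It is satisfiable for some sequence of guesses exactly when the instance is positive. Its satisfiability is in NP [4], which gives the three upper bounds.

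*Lower bounds.* Reachability is NP-hard because a rule outside the cycles may carry any existential formula. If the identity fits $\varphi$, labeling every rule with it embeds flat Kripke structures in $\mathsf{FT}_\varphi$. Their model checking problem is NP-hard for PLTL [10,18] and PSPACE-hard for FO [9]. ∎

## B Additional Technical Results

### B.1 Unguarded affine updates

Suppose that the powers of $x'=Ax+b$ fit $\varphi$. Map $(x,p)$ to the unique $x'$ satisfying $\varphi(x,x',p)$, when there is exactly one. This partial function is Presburger, so it has finitely many affine pieces.

For each $n\ge1$, these pieces cover $\mathbb Z^d$ when $p$ is a parameter of the $n$-th power. Since $\mathbb Z^d$ is not contained in a finite union of proper affine subspaces, some piece agrees with that power on an affinely spanning set. Its linear part in $x$ is then $A^n$. Hence $A$ has finitely many powers. ∎

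### B.2 Proof of Corollary 1

By Theorem 2, it suffices to show that each class, for fixed $d$ and $m$, fits one template and is closed under composition.

*Octagons.* There are finitely many forms $\pm u\pm v$, so the class fits one template. To compose two relations, eliminate the intermediate variables one at a time. After replacing $\pm2z\le c$ by $\pm z\le\lfloor c/2\rfloor$, every lower or upper bound on $z$ is an integer-valued term. An integer $z$ therefore exists exactly when each lower bound is at most each upper bound. These comparisons are again octagonal.

*Flows.* Two networks are composed by identifying the outputs of the first with the inputs of the second. We use Hoffman's circulation theorem in its form with supplies [24, Chapter 11]. For consistent arc bounds, it states that an integer flow exists exactly when the total supply is zero and, for every set of nodes, its net supply is at most the sum of the upper bounds on its outgoing arcs minus the sum of the lower bounds on its incoming arcs. Every flow relation is thus a conjunction of bounds on the finitely many forms
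$$\pm\Big(\sum_{j\in I}x_j-\sum_{j\in J}x'_j\Big),\qquad I,J\subseteq\{1,\dots,d\}.$$
To obtain Example 2, join input $j$ to output $j$ with bounds $[0,\infty)$, and to output $j+1$ with bounds $[l_j,u_j]$.

*Rounded difference bounds.* The admissible functions $g$ are closed under composition and pointwise minimum, and each is determined by $g(0),\dots,g(m-1)$. One constraint per ordered pair of variables suffices, so the class fits one template.

Consider the elimination of a variable $z$. The constraints $z\le g(z)$ restrict it to a union of residue classes modulo $m$. If this union is empty, so is the relation, which is expressed by $x_1\le x_1-1$. Otherwise, let $\rho$ be the admissible function that rounds down to this union. The remaining constraints on $z$ have the forms $z\le g_i(v_i)$ and $u_j\le h_j(z)$. Taking $z$ as large as permitted, or arbitrarily large if there is no upper bound, shows that they are satisfiable exactly when $u_j\le h_j(\rho(g_i(v_i)))$ for all $i,j$. These constraints belong to the class. ∎
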